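# The Approximation Ratio of Expander-based Compressive Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let Φ be the normalized adjacency matrix of a graph in which sets of O(k) columns expand with loss ε < 1/3. The expander-based compressive sensing (e-CS) problem asks for a k-sparse x minimizing ‖y − Φx‖₁. Known recovery algorithms come within a constant factor of the minimum. We ask for the best factor achievable in polynomial time, and show that it is**

$$\rho(\varepsilon)=\max\Big\{\frac1{1-2\varepsilon},\ \frac{\varepsilon}{1-3\varepsilon}\Big\}.$$

**For every δ > 0, an algorithm based on a zero-sum game between fractional solutions achieves ρ(ε) + δ. The first term cannot be improved under the Small-Set Expansion Hypothesis, nor the second under the randomized Exponential Time Hypothesis. If the output may have O(k) nonzero entries, the best factor becomes max{1, ε/(1−3ε)}.**

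## I. INTRODUCTION

Adjacency matrices of expander graphs are attractive in compressive sensing because they are sparse and nearly preserve the ℓ₁-norm of sparse vectors [2], [3]. Jafarpour, Cevher and Schapire [1] posed decoding with such a matrix as the optimization problem

$$\mathrm{OPT}=\min_{\|x\|_0\le k} f(x),\qquad f(x)=\|y-\Phi x\|_1. \tag{1}$$

Problems of this kind are NP-hard for general matrices [4], and the point of [1] is that expansion permits an approximate solution. If sets of 2k columns expand with loss ε < 1/6, their Theorem V.1 gives a residual of about (1 + 8/(1−6ε))·OPT. This factor exceeds 9 however good the expander is. How much of the intractability does expansion actually remove?

Earlier algorithms, both combinatorial and geometric, were designed to recover a signal or a codeword. *Combinatorial decoders* include [5], [6] and, for codes, [7], [8]. *Linear programming* is analyzed in [2], [9], [10]. The analyses in [7] and [9] reach ε < 1/3. A recovery bound ‖x̂ − x\*‖₁ ≤ c·OPT gives the ratio 1 + c in (1). This route cannot give a ratio below 2, since two minimizers can be 2·OPT apart even when the columns have disjoint supports. On the negative side, recent work treats sparse least squares through small-set expansion [11], and bounded distance decoding of general codes and lattices [12]. We know of no earlier study of the optimal ratio in (1).

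In this paper, we determine that ratio for every ε < 1/3, under two standard complexity hypotheses. We assume that sets of Ck columns expand, for a large constant C. For random graphs this costs a constant factor in the number of measurements. The results are as follows.

| Expansion loss | k-sparse output | O(k)-sparse output |
|---|---|---|
| 0 < ε ≤ 1/4 | 1/(1−2ε) | 1 |
| 1/4 ≤ ε ≤ 1 − 1/√2 | 1/(1−2ε) | ε/(1−3ε) |
| 1 − 1/√2 ≤ ε < 1/3 | ε/(1−3ε) | ε/(1−3ε) |

The two expressions have separate causes. The factor ε/(1−3ε) is the price of finding O(k) candidate columns, and 1/(1−2ε) is the price of choosing k of them. Performing these steps in turn would multiply the losses. Our algorithm pays only the larger one. It selects a fractional solution whose worst expected distance from the other good fractional solutions is smallest. Such a solution is close to an independent copy of itself, which is exactly what independent rounding needs.

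## II. PRELIMINARIES

Let A be the M × N adjacency matrix of a bipartite graph in which every column has degree d, and let Φ = A/d. We write i ∼ j if column i is adjacent to row j, and Γ(T) for the rows adjacent to a set T of columns. The number of *collisions* of T in a set J of rows is

$$\mathrm{col}_J(T)=\sum_{j\in J}\big(|\{i\in T:i\sim j\}|-1\big)_+ .$$

We omit J when it contains all rows, so col(T) = d|T| − |Γ(T)|. The vector $\mathcal H_k(x)$ keeps the k entries of x of largest magnitude. Inputs are rational, and a maximum over the empty set is zero.

**Definition II.1.** *The graph is a (K, ε, d)-expander if col(T) ≤ εd|T| whenever |T| ≤ K.*

The next lemma is the collision argument of Berinde *et al.* [2].

**Lemma II.1.** *Suppose every column has αd neighbors in J, and col_J(T) ≤ εd|T| whenever |T| ≤ K. Then every nonnegative K-sparse v satisfies*

$$\sum_{j\in J}\Big(\sum_{i\sim j}v_i-\max_{i\sim j}v_i\Big)=\int_0^\infty \mathrm{col}_J(\{i:v_i>s\})\,ds\le\varepsilon d\|v\|_1, \tag{2}$$

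$$\sum_{j\in J}\Big(2\max_{i\sim j}v_i-\sum_{i\sim j}v_i\Big)\ge(\alpha-2\varepsilon)d\|v\|_1. \tag{3}$$

*In particular, ‖(Φx)_J‖₁ ≥ (α − 2ε)‖x‖₁ for every K-sparse x.*

*Proof:* The identity in (2) holds row by row, by integrating over level sets. Subtracting twice (2) from $\sum_{j\in J}\sum_{i\sim j}v_i=\alpha d\|v\|_1$ gives (3). The last claim follows from (3) with v = |x| and the triangle inequality. ∎

Also ‖Φx‖₁ ≤ ‖x‖₁ for all x, so f is 1-Lipschitz in the ℓ₁-norm.

We use two hypotheses. The *Small-Set Expansion Hypothesis* (SSEH) [13] states that for every η > 0 there is θ > 0 for which the following cases are NP-hard to distinguish. The input is an r-regular graph on n vertices, and m = θn.

- YES: some set of m vertices has at most ηrm outgoing edges.
- NO: every set of m vertices has at least (1−η)rm outgoing edges.

The *randomized Exponential Time Hypothesis* (rETH) states that, for some ζ > 0, no bounded-error randomized algorithm decides 3-SAT on n variables in time $O(2^{\zeta n})$.

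The exponent of a "polynomial-time" algorithm may depend on ε, δ and C, but not on k or d.

## III. APPROXIMATION WITH RELAXED SPARSITY

In Sections III and IV, fix 0 < ε < 1/3 and a small γ ≤ (1−3ε)/2 with 1/γ an integer. The graph is a (K, ε, d)-expander with K = 4k/γ². Constants in O(·) depend only on ε.

Algorithm 1 adapts Viderman's procedure for locating errors [7] to a dense real vector y.

---
**Algorithm 1** Candidate selection

**Inputs:** y, Φ, k, ε, γ.
**Output:** A set B of columns and a vector z.

1. Let R consist of the (1 + 1/γ)kd rows with largest |y_j|, or of all rows if there are fewer. Set B = ∅.
2. While some column outside B has more than (ε+γ)d neighbors in R ∪ Γ(B), add it to B.
3. Let z minimize f over vectors supported on B.

---

Let x\* attain (1). Write $x^*=x^B+x^U$, where $x^B$ is its restriction to B, and define

$$u=\|x^U\|_1,\qquad w=\mathrm{OPT}-(1-3\varepsilon)u .$$

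**Lemma III.1.** *We have |B| ≤ 2k/γ², u = O(OPT), w ≥ −O(γ)OPT, and*

$$f(x^B)\le w+\varepsilon u+O(\gamma)\,\mathrm{OPT}. \tag{4}$$

*Proof:* Each added column brings at most (1−ε−γ)d new rows into R ∪ Γ(B). As long as |B| ≤ K, we therefore have

$$(1-\varepsilon)d|B|\le|\Gamma(B)|\le|R|+(1-\varepsilon-\gamma)d|B|.$$

This gives |B| ≤ 2k/γ² = K/2, so B never grows beyond that size.

Let J consist of the rows adjacent to the support of $x^U$ that lie outside R ∪ Γ(B). We claim that ‖y_J‖₁ ≤ γ·OPT. If J is nonempty, then at least kd/γ rows of R have no neighbor in the support of x\*. Their values |y_j| sum to at most OPT, and each is at least as large as every value in J. The claim follows since |J| ≤ kd.

By the stopping rule, $\Phi x^U$ has norm at most (ε+γ)u on R ∪ Γ(B). By Lemma II.1, it has norm at least (1−3ε−γ)u on J. Since $\Phi x^B$ vanishes on J,

$$\mathrm{OPT}\ge\|(y-\Phi x^*)_J\|_1\ge(1-3\varepsilon-\gamma)u-\gamma\,\mathrm{OPT}.$$

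This proves the bounds on u and w. Replacing x\* by $x^B$ raises the residual outside J by at most (ε+γ)u, and makes the residual on J equal to y_J. Hence

$$f(x^B)\le \mathrm{OPT}+(\varepsilon+\gamma)u-(1-3\varepsilon-\gamma)u+2\gamma\,\mathrm{OPT},$$

which is (4). ∎

**Theorem III.1.** *For every 0 < ε < 1/3 and δ > 0 there is a constant C such that, on every (Ck, ε, d)-expander and for every y, Algorithm 1 finds in polynomial time a Ck-sparse z with*

$$f(z)\le\Big(\max\Big\{1,\frac{\varepsilon}{1-3\varepsilon}\Big\}+\delta\Big)\mathrm{OPT}.$$

*Proof:* Step 3 is a linear program, and $f(z)\le f(x^B)$. Compare (4) term by term with OPT = w + (1−3ε)u, using w ≥ −O(γ)OPT, and take γ small. ∎

## IV. A GAME FOR EXACT SPARSITY

We now produce a k-sparse vector. If B is empty or OPT = 0, then $z=x^B$ by Lemmas II.1 and III.1, and we are done. Assume otherwise.

We first discretize. Call a triple (λ, c, L) *good* if it satisfies the following conditions.

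- λ is a power of two in [OPT, 2·OPT).
- The vector c is supported on B and lies on the grid of spacing γλ/|B|. If x° denotes $x^B$ rounded to the nearest grid point, then ‖c − x°‖_∞ ≤ γ²λ.
- L is a multiple of γλ with f(x°) ≤ L ≤ f(x°) + γλ.

Note that x° is k-sparse and $\|x^\circ-x^B\|_1\le\gamma\lambda$. By (4), a good triple satisfies

$$L\le w+\varepsilon u+O(\gamma)\,\mathrm{OPT}. \tag{5}$$

**Lemma IV.1.** *A list of triples containing a good one can be computed in polynomial time.*

*Proof:* OPT is the value of a linear program of polynomial bit length, so there are polynomially many candidates for λ. Given the right λ, there are O(1/γ) candidates for L.

By Lemma II.1, $\|z-x^B\|_1\le 2f(x^B)/(1-2\varepsilon)=O(\lambda)$. Thus z, rounded to the grid, differs from x° by more than γ²λ in only O(1/γ²) coordinates. Enumerate these coordinates and the values of x° on them. Each value has O(|B|/γ) possibilities. ∎

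Given a triple, let V_i be the set of grid points within γ²λ of c_i, for i ∈ B. A *fractional solution* is a family π = (π_i) of distributions on the sets V_i with two properties. First,

$$\sum_{i\in B}\pi_i(V_i\setminus\{0\})\le k. \tag{6}$$

Second, for each row j there are jointly distributed variables $Y^j_i$, indexed by the neighbors i ∈ B of j, such that $Y_i^j$ has law π_i and

$$\sum_j\mathbb E\Big|y_j-\frac1d\sum_{i\in B,\ i\sim j}Y^j_i\Big|\le L. \tag{7}$$

This is the local-marginal relaxation familiar from LP decoding [14]. Let $\mathcal P$ be the set of fractional solutions.

Although a row may have many neighbors, $\mathcal P$ is the projection of a polytope of polynomial size. To see this, order the neighbors of row j in B. Form a layered network whose nodes are the possible partial sums and whose arcs specify the next summand. Each layer has O(|B|²) nodes. A joint law gives a unit flow, and a unit flow gives a joint law by path decomposition. The marginals and the cost in (7) are linear in the flow.

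Now let two players choose fractional solutions, with the bilinear payoff

$$\mathcal L(\pi,\pi')=\sum_{i\in B}\sum_{v,v'}\pi_i(v)\,\pi'_i(v')\,|v-v'|.$$

We identify a vector with its family of point masses. Dualizing the inner maximization turns the min-max problem below into a linear program. A min-max selection of a similar flavor is used for density estimation in [15].

---
**Algorithm 2** Min-max selection and rounding

**Inputs:** y, Φ, k, ε, γ.
**Output:** A k-sparse vector.

1. Run Algorithm 1 and record $\mathcal H_k(z)$.
2. For each triple from Lemma IV.1 with $\mathcal P\ne\emptyset$:
   - Compute $\hat\pi\in\arg\min_{\pi\in\mathcal P}\max_{\pi'\in\mathcal P}\mathcal L(\pi,\pi')$.
   - Draw $X_i\sim\hat\pi_i$ independently for i ∈ B, set the other entries to zero, and record $\mathcal H_k(X)$.
3. Output the recorded vector with smallest residual.

---

Fix a good triple. The key point of the next lemma is that u cancels from its bound.

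**Lemma IV.2.** $\displaystyle \mathcal L(\hat\pi,\hat\pi)\le\frac{2w}{1-2\varepsilon}+O(\gamma)\,\mathrm{OPT}.$

*Proof:* Take any $\pi\in\mathcal P$, and put $Y^j_i=0$ for i ∉ B. The number $v_i=\mathbb E|Y^j_i-x_i^*|$ does not depend on j. The vector v is K-sparse, and $\|v\|_1=\mathcal L(x^B,\pi)+u$. By (7), the triangle inequality and (3),

$$L+\mathrm{OPT}\ge\frac1d\sum_j\mathbb E\Big|\sum_{i\sim j}(Y_i^j-x^*_i)\Big|\ge\frac1d\sum_j\Big(2\max_{i\sim j}v_i-\sum_{i\sim j}v_i\Big)\ge(1-2\varepsilon)\big(\mathcal L(x^B,\pi)+u\big).$$

By (5), the left side is at most 2w + (1−2ε)u + O(γ)OPT. Therefore

$$\mathcal L(x^\circ,\pi)\le\frac{2w}{1-2\varepsilon}+O(\gamma)\,\mathrm{OPT}\qquad\text{for all }\pi\in\mathcal P.$$

Since $x^\circ\in\mathcal P$, the min-max strategy $\hat\pi$ obeys the same bound against every opponent, including itself. ∎

**Lemma IV.3.** $\mathbb E f(\mathcal H_k(X))\le L+\varepsilon\,\mathcal L(\hat\pi,\hat\pi)+O(\gamma)\,\mathrm{OPT}.$

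*Proof:* Let X′ be an independent copy of X, and put $\tau_i=\mathbb E|X_i-X_i'|$. Then $\|\tau\|_1=\mathcal L(\hat\pi,\hat\pi)$.

Consider a row j with neighbors in B, and let i₀ be one with largest τ_i. In the variables $Y^j$ that certify (7) for $\hat\pi$, keep coordinate i₀ and resample the others independently. The result has the product law of X on these coordinates. Each resampled coordinate i moves by τ_i in expectation. Summing over rows and applying (2),

$$\mathbb E f(X)\le L+\frac1d\sum_j\Big(\sum_{i\sim j}\tau_i-\max_{i\sim j}\tau_i\Big)\le L+\varepsilon\|\tau\|_1.$$

It remains to bound the cost of thresholding. If n_s counts the coordinates with |X_i| > s, then

$$\|X-\mathcal H_k(X)\|_1=\int_0^\infty(n_s-k)_+\,ds.$$

A coordinate with |X_i| > 2γ²λ has 0 ∉ V_i, and (6) allows at most k such coordinates. So the integrand vanishes for s > 2γ²λ. For smaller s, (6) gives $\mathbb En_s\le k$, whence $\mathbb E(n_s-k)_+\le\sqrt{\operatorname{Var}n_s}$. By independence,

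$$\int_0^\infty\operatorname{Var}n_s\,ds=\sum_i\int_0^\infty\Pr\big[|X_i|>s\ge|X_i'|\big]\,ds\le\|\tau\|_1.$$

The Cauchy–Schwarz inequality now gives $\mathbb E\|X-\mathcal H_k(X)\|_1\le(2\gamma^2\lambda\|\tau\|_1)^{1/2}$. This is O(γ)OPT by Lemma IV.2, since w ≤ OPT. ∎

**Theorem IV.1.** *For every 0 < ε < 1/3 and δ > 0 there are a constant C and a randomized polynomial-time algorithm with the following guarantee. On every (Ck, ε, d)-expander and for every y, it returns a k-sparse x̂ such that, with probability at least 2/3,*

$$\|y-\Phi\hat x\|_1\le(\rho(\varepsilon)+\delta)\,\mathrm{OPT}.$$

*Proof:* By (5) and Lemmas IV.2 and IV.3, the expected residual of Algorithm 2 is, up to O(γ)OPT, at most

$$w+\varepsilon u+\frac{2\varepsilon w}{1-2\varepsilon}=\frac1{1-2\varepsilon}\cdot w+\frac{\varepsilon}{1-3\varepsilon}\cdot(1-3\varepsilon)u.$$

Recall that w + (1−3ε)u = OPT and w ≥ −O(γ)OPT. For small γ the expectation is therefore at most (ρ(ε) + δ/2)OPT. Markov's inequality and a constant number of repetitions finish the proof. ∎

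## V. HARDNESS OF CHOOSING THE SUPPORT

The first lower bound holds even when every set of columns expands. The difficulty lies in deciding which coordinates of a known vector to delete.

**Theorem V.1.** *Assume SSEH, and let 0 < ε < 1/3 and δ > 0. It is NP-hard to approximate (1) within 1/(1−2ε) − δ on (N, ε, d)-expanders.*

*Proof:* Decreasing ε slightly, we may assume that 2εq is an integer for some positive integer q. Take an instance of small-set expansion with m ≥ 2, and set d = rq.

Create columns (v,+) and (v,−) for every vertex v. For each ordered adjacent pair (v,v′), create 2εq rows adjacent to (v,+) and (v′,−). Give each column a further (1−2ε)d private rows. Each column lies in 2εd shared rows, all of degree two, so col(T) ≤ εd|T| for every T.

Let x⁰ have entry ±1 on (v,±). Set y = Φx⁰ and k = 2n − 2m.

*Case 1: YES.* Delete from x⁰ the 2m coordinates over the nonexpanding set. Shared rows with both neighbors deleted have zero residual. Thus

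$$\mathrm{OPT}\le 2m\big(1-2\varepsilon(1-\eta)\big).$$

*Case 2: NO.* Every set of at most m vertices contains at most ηrm ordered adjacent pairs. For a k-sparse x, let $T_s=\{i:|x^0_i-x_i|>s\}$. The triangle inequality and the identity in (2) give

$$f(x)\ge\int_0^\infty\Big(|T_s|-\frac2d\,\mathrm{col}(T_s)\Big)ds,$$

with a nonnegative integrand. For s < 1 we have |T_s| ≥ 2m.

If |T_s| ≥ 6m, the integrand is at least 6m(1−2ε) ≥ 2m. Otherwise, split the vertices underlying T_s into 18 parts of size at most m/2. Each of the 153 unions of two parts contains at most ηrm ordered adjacent pairs, so col(T_s) ≤ 153ηdm. Integrating over s < 1 gives

$$\mathrm{OPT}\ge2m(1-153\eta).$$

The ratio of the two bounds tends to 1/(1−2ε) as η → 0. ∎

**Remark V.1.** *Any hard instance on a (K, ε, d)-expander can be padded so that k, M ≪ N.* Choose a prime p of order max{M, d, 2K/ε} and at least that large. Repeat each row p times, dividing y by p. Then add a disjoint copy of DeVore's matrix [16], with y = 0 on it. Its columns are the p⁴ polynomials of degree at most 3 over $\mathbb F_p$, and its rows are the point–value pairs, each repeated d times. Two such columns share at most 3d of their pd rows, so expansion is preserved. The optimum is unchanged, and there are at most 2p³ rows.

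## VI. HARDNESS OF FINDING THE CANDIDATES

For the second lower bound we hide k columns whose contributions largely cancel. The main task is to guarantee that *every* small set of columns expands, including sets that mix hidden columns with decoys.

We use three established ideas: division by a vanishing polynomial [17], the near-transitivity of plane agreement of Raz and Safra [18], and random evaluation points to obtain expansion from Reed–Solomon codes [19].

Fix an integer C ≥ 1 and a large even integer t. Put k = t³ and K = Ck. Let $\mathbb F=\mathbb F_p$ for a prime p between 4(K²tk)² and 8(K²tk)². A polynomial map has *low degree* if its degree in each variable is less than t. In this section, constants in O(·) may depend on C.

*Encoding a formula.* Let φ be a 3-CNF formula with at most one satisfying assignment. Suppose it has n literal occurrences, with n large compared to t, and each variable occurs between one and three times.

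Fix $I\subset\mathbb F$ of size t. Assign independent uniform elements of I to all clauses, variables and occurrences. Place each occurrence in the cell of I³ whose coordinates are the elements assigned to its clause, its variable and itself. The load of a cell has mean n/t³ and variance O(n). By Chebyshev's inequality, all loads are at most ν = ⌈2n/t³⌉ with probability 1 − o(1). Fix such a placement, give each cell ν slots, and put the occurrences in distinct slots.

By interpolation, fillings of the slots correspond to low-degree maps $W:\mathbb F^3\to\mathbb F^\nu$. For i ∈ I, impose the following equations.

- On the plane x₁ = i: used slots are Boolean, unused slots are zero, and the clauses assigned to i are satisfied.
- On the plane x₂ = i: the occurrences of each variable assigned to i have equal values.

The solutions correspond bijectively to satisfying assignments. After padding with trivial equations, each plane carries 2t²ν equations of degree at most three.

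Interpolate these systems in i. For r = 1, 2, this gives a vector Q_r(X; g) of polynomials, of degree less than t in X and at most three in the coefficients of a bivariate map g. The system for the plane x_r = i is Q_r(i; g) = 0. Hence W is a solution exactly when

$$Q_r\big(X;\,W|_{x_r=X}\big)=P_r(X)\prod_{i\in I}(X-i),\qquad r=1,2, \tag{8}$$

for some vectors P_r of polynomials of degree less than 3t. These are then unique. Both sides of (8) have degree less than 4t.

Write $P_r=P_{r,0}+X^tP_{r,1}+X^{2t}P_{r,2}$ with parts of degree less than t. This gives 6t²ν scalar polynomials. Regard them as polynomials in x_r, and use them as the coefficients of the t² low-degree monomials in the other two variables. This identifies P_r with a low-degree map $S_r:\mathbb F^3\to\mathbb F^{6\nu}$.

Call F = (W, S₁, S₂) a *certificate* if (8) holds. There is exactly one certificate if φ is satisfiable, and none otherwise. The r-th identity at X = a depends only on the restriction of F to the plane x_r = a.

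*Labels.* A *label at* $a\in\mathbb F$ is a triple g = (g₁, g₂, g₃) of low-degree maps $g_r:\{x_r=a\}\to\mathbb F^{13\nu}$ such that g₁ and g₂ satisfy their respective identities (8) at X = a.

For b ≠ a, let h_{ab}(g) list the restrictions of g_r to the six lines {x_r = a, x_{r′} = b} with r ≠ r′, indexed by the lines. Labels g at a and g′ at b *agree* if h_{ab}(g) = h_{ba}(g′). Labels at the same point never agree. Restrictions of the certificate are *true* labels, and they agree pairwise. All other labels are *false*.

**Lemma VI.1.** *(i) If two distinct labels do not agree, then the labels agreeing with both lie at fewer than t points. (ii) Any 4t pairwise agreeing labels are true.*

*Proof:* (i) Suppose the labels lie at a ≠ b and differ on the line {x_r = a, x_{r′} = b}. A label at c that agrees with both forces their values to coincide at the point of this line with remaining coordinate c. This happens for fewer than t values of c. If both labels lie at a, they differ on some plane, and can coincide on fewer than t parallel lines of that plane.

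(ii) Denote the labels by $g^a$, a ∈ E, and choose E₁ ⊂ E of size t. Let F be the low-degree map that equals $g_1^a$ on x₁ = a for a ∈ E₁. For b ∈ E∖E₁ and r′ ∈ {2,3}, the map $g^b_{r'}$ equals F on t parallel lines, and hence on its whole plane.

Now take any a ∈ E and any r, and choose r′ ∈ {2,3}∖{r}. Agreement shows that $g_r^a$ equals F on the lines {x_r = a, x_{r′} = b} for b ∈ E∖(E₁ ∪ {a}). There are at least t of them, so $g_r^a$ is the restriction of F. Thus (8) holds at 4t points, and F is the certificate. ∎

**Lemma VI.2.** *There is a set $\mathcal A\subset\mathbb F$ of k points, depending only on t and C, such that every set T of at most K labels at a point a satisfies*

$$\sum_{b\in\mathcal A\setminus\{a\}}\big(|T|-|h_{ab}(T)|\big)\le8t|T|^{3/2}.$$

*Proof:* Choose $\mathcal A$ uniformly. For s ≤ K distinct univariate polynomials of degree less than t, there are at most K²t points at which two of them coincide. The probability that $\mathcal A$ contains 2ts of these points is at most $(K^2tk/p)^{2ts}$. There are at most $p^{ts}$ choices of the polynomials, and

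$$\sum_{s\ge1}p^{ts}(K^2tk/p)^{2ts}\le\sum_{s\ge1}4^{-ts}<1.$$

So we may fix $\mathcal A$ such that any s ≤ K distinct polynomials have coincidences at no more than 2ts of its points. The same holds for vectors of polynomials: since p > K², some linear combination of the coordinates keeps them distinct. It therefore holds for labels at a, because h_{ab}(g) is a vector of polynomials in b, of degree less than t, that determines g.

Let ℓ = |T| ≥ 1 and c_b = ℓ − |h_{ab}(T)|. The set T contains at least c_b/2 disjoint pairs that coincide at b. Keep each label independently with probability $\ell^{-1/2}$. The sample has a coincidence at b with probability at least $1-e^{-c_b/(2\ell)}\ge c_b/(4\ell)$. The expected number of such b is at most $2t\sqrt\ell$. Summing over b proves the claim. ∎

From now on, all labels lie at points of $\mathcal A$. For a set T of labels, let T_a be its part at a. A *shared value* of a pair {a,b} is an element of h_{ab}(T_a) ∩ h_{ba}(T_b). It is *spurious* unless it is the value of two true labels in T at a and b.

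**Lemma VI.3.** *If |T| ≤ K, then the total number of spurious values over all pairs is $O(t^{11/4})|T|$.*

*Proof:* Call a point *heavy* if |T_a| > √t, and *light* otherwise. There are at most K/√t heavy points, and the pairs containing a given point have at most |T| shared values in total. So pairs with a heavy point contribute $O(t^{5/2})|T|$.

Form the agreement graph on the labels of T at light points. Each remaining spurious value gives a distinct edge with a false endpoint. By Lemma VI.1(ii), a false label has fewer than 4t true neighbors. These edges contribute at most 4t|T|.

Consider the subgraph of false labels, with v ≤ K vertices and average degree Δ. It has no clique of size 4t. By Turán's theorem, a neighborhood of size e contains at least e²/(8t) − e/2 nonadjacent pairs. By Lemma VI.1(i), each nonadjacent pair has at most $t^{3/2}$ common neighbors. Double counting and convexity give

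$$v\Big(\frac{\Delta^2}{8t}-\frac\Delta2\Big)\le\frac{t^{3/2}v^2}{2}.$$

Hence $\Delta\le4t+2t^{5/4}\sqrt K=O(t^{11/4})$. ∎

**Theorem VI.1.** *Assume rETH, and let 1/4 < ε < 1/3, δ > 0 and C ≥ 1. No randomized polynomial-time algorithm finds, on every (Ck, ε, d)-expander and for every y, a Ck-sparse x with*

$$f(x)\le\Big(\frac{\varepsilon}{1-3\varepsilon}-\delta\Big)\mathrm{OPT}$$

*with probability at least 2/3.*

*Proof:* We may assume that C is an integer. Choose a rational 0 < β < ε with β/(1−3β) > ε/(1−3ε) − δ, and a positive integer q with βq integral. Set d = qk/2, and split $\mathcal A$ into halves $\mathcal A_+$ and $\mathcal A_-$. The columns are the labels. There are three kinds of rows.

- *Point rows.* Each $a\in\mathcal A_\pm$ has βd rows adjacent to all labels at a. On these rows y = ±1/d.
- *Line rows.* For $a\in\mathcal A_+$ and $b\in\mathcal A_-$, each value taken by h_{ab} or h_{ba} has 2βq rows. They are adjacent to the labels at a and b with that value. On these rows y = 0.
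- *Private rows.* Each label has (1−3β)d rows of its own, with y = 0.

Each column has 2βd line rows, so its degree is d.

We first verify expansion. Let |T| ≤ K. Suppose T occupies s points and contains n_± true labels at points of $\mathcal A_\pm$. It has βd(|T| − s) collisions in point rows. In the line rows of a pair (a,b), it has 2βq times

$$\big(|T_a|-|h_{ab}(T_a)|\big)+\big(|T_b|-|h_{ba}(T_b)|\big)+|h_{ab}(T_a)\cap h_{ba}(T_b)|$$

collisions. By Lemmas VI.2 and VI.3, the total in all line rows is at most

$$2\beta q\,n_+n_-+\xi d|T|,\qquad \xi=O(t^{-1/4}). \tag{9}$$

Since n_± ≤ k/2, we have n₊n₋ ≤ k(n₊ + n₋)/4 ≤ ks/4. The first term of (9) is thus at most βds, and col(T) ≤ (β+ξ)d|T|. For large t we have β + ξ ≤ ε, so the graph is a (K, ε, d)-expander whether or not φ is satisfiable.

*Case 1: φ is satisfiable.* Put ±1 on the true label at each point of $\mathcal A_\pm$. This k-sparse vector matches y on the point rows and cancels on the line rows. Hence OPT ≤ (1−3β)k.

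*Case 2: φ is unsatisfiable.* Then n₊ = n₋ = 0 in (9). Let x be K-sparse. By Lemma II.1, its residual on the line and private rows is at least (1−β−2ξ)‖x‖₁. Its residual on the point rows is at least βk − β‖x‖₁. Therefore

$$f(x)\ge\beta k+(1-2\beta-2\xi)\|x\|_1\ge\beta k.$$

An algorithm with the stated guarantee would distinguish the two cases. There are at most $kp^{39t^2\nu}$ labels, and $\mathcal A$ can be found by a search of constant size. So φ would be decided in randomized time $2^{O(n\log t/t)}$, where the hidden constant is independent of t.

To finish, fix ζ > 0 and take any 3-CNF formula on n₀ variables with at most one solution. The sparsification lemma [20] writes it, in time $2^{\zeta n_0}\mathrm{poly}(n_0)$, as a disjunction of at most $2^{\zeta n_0}$ 3-CNF formulas on the same variables, each with $O_\zeta(n_0)$ clauses. Replacing each repeated variable by a cycle of equivalent copies puts each formula in the form of φ, with $n=O_\zeta(n_0)$. For large t, the original formula is then decided in time $O(2^{3\zeta n_0})$.

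Calabro *et al.* [21] proved that if this is possible for every ζ > 0 on formulas with at most one solution, then it is possible for every ζ > 0 on all 3-CNF formulas. This contradicts rETH. ∎

Theorems IV.1, V.1 and VI.1 together give the following.

**Corollary VI.1.** *Assume SSEH and rETH, and let 0 < ε < 1/3. The infimum of the ratios achievable for (1) in randomized polynomial time on (Ck, ε, d)-expanders, over all constants C, equals ρ(ε).*

*Proof:* Theorem IV.1 gives the upper bound. Since rETH implies NP ⊄ BPP, Theorem V.1 applies to randomized algorithms. The second term of ρ is the larger one only when ε > 1 − 1/√2 > 1/4, where Theorem VI.1 applies. ∎

Likewise, Theorems III.1 and VI.1 show under rETH alone that the infimum for O(k)-sparse output is max{1, ε/(1−3ε)}. A ratio below 1 is impossible, as instances with N = k and OPT > 0 show.

## VII. CONCLUSIONS

We determined the approximation ratio of the e-CS problem as a function of the expansion loss. Good expanders allow a residual within about 1 + 2ε of the optimum, and under SSEH this last gap cannot be closed. A constant-factor relaxation of the sparsity removes the gap exactly when ε ≤ 1/4, assuming rETH.

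The upper bounds are unconditional, but Algorithm 2 is not designed for speed, and its exponent depends on δ. It remains open whether the same ratio can be reached in nearly linear time, and what the optimal ratio is when only sets of 2k columns are known to expand.
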